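\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{property}[thm]{Property}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Gt}{\tilde{\Gamma}_N^d}
\newcommand{\muNM}{\mu^\lambda_{N,M}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}

\title{A short proof of recursive feasibility and stability for MPC with a weighted finite tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Perez, Sanchez, Fele and Limon for model predictive control (MPC) with a weighted finite tail and no terminal constraint.
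The theorem assumes a stage cost bounded below by a class $\mathcal{K}_\infty$ function of the state norm, and an optimal tail cost that is continuous at the origin and satisfies a relaxed dynamic programming inequality, with factor $\alpha$, on one of its sublevel sets.
For every weight of at least $1/\alpha$, it gives recursive feasibility and asymptotic stability on an explicit sublevel set of the value function.
The existing proof first locates the optimal terminal state, and then compares optimal control problems of different horizons.
We need neither step.
We cut a predicted trajectory where the tail cost is smallest and complete it with the tail's own feedback.
The same construction gives the growth of the certified regions with the weight and the closed-loop performance bounds.
A scalar example shows that it also applies to input sequences for which the usual shifted candidate fails.
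\end{abstract}

\section{Introduction}

The classical stability proof for model predictive control (MPC) drops the first entry of the optimal input sequence and appends one step of a local controller~\cite{mayne2000,rawlings2017}.
This works if the predicted terminal state lies in a set $\Omega$ on which the terminal cost is a control Lyapunov function (CLF).
A terminal constraint ensures that it does.

Limon, Alamo, Salas and Camacho~\cite{limon2006} showed that the constraint may be omitted on an explicit sublevel set of the value function.
By the principle of optimality, an optimal trajectory that meets $\Omega$ must end in $\Omega$.
A trajectory that never meets $\Omega$ pays a fixed amount at every step, which is too much for that sublevel set.
The terminal state therefore lies in $\Omega$, and the classical proof applies.
K\"ohler and Allg\"ower~\cite{kohler2021} proceed in the same order for finite tails generated by a known controller: they use the principle of optimality to bound the terminal state, and then append the controller.

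Perez, Sanchez, Fele and Limon~\cite{perez2026} recently carried the argument of~\cite{limon2006} over to a weighted tail that is optimized online.
Their main result is~\cite[Theorem~7]{perez2026}.
Its proof introduces the value functions of all shorter horizons, and the sets of states whose optimal trajectories end in $\Omega$.
It establishes monotonicity in the horizon on these sets~\cite[Lemma~5]{perez2026} and the above property of optimal trajectories~\cite[Lemma~6]{perez2026}.
A second use of the principle of optimality then gives the decrease of the value function.
This is the simplest earlier proof that we know of.

In this note, we prove the same theorem, on the same region and with no additional assumption, without locating the terminal state.
It is enough that the trajectory meets $\Omega$ somewhere.
Since $\Omega$ is a sublevel set of the tail cost, the point of the trajectory with the \emph{smallest} tail cost then lies in $\Omega$, and switching to the local feedback there cannot increase the total cost.
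This is Lemma~\ref{lem:cut}.
It involves no optimality, and it yields both the upper bound on the value function and its decrease.
The shorter-horizon problems, the auxiliary sets, the monotonicity lemma and the lemma on optimal trajectories all drop out.

The ingredients have precedents.
The lower bound on the cost of a trajectory that avoids $\Omega$ is taken from~\cite{limon2006}, and summing the CLF inequality is classical.
Candidates that leave the optimal trajectory at an intermediate time are standard in the analysis of MPC with long horizons; see, e.g.,~\cite{grune2010,kohler2023}.
Alamir~\cite{alamir2016} cuts trajectories at the minimum of a positive definite function, in a different scheme that has this minimum in its cost and the horizon among its decision variables.
The link between cost decrease and the lengthening of arbitrary admissible sequences is studied in general in~\cite{kordabad2026}.
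Our contribution is the observation that a cut at the minimum, made only in the analysis, recovers the whole region of~\cite{limon2006,perez2026}.

Section~II fixes the setting.
Section~III proves the stability theorem and then derives the results of~\cite{perez2026} on the weight and on performance.
Section~IV gives the example, and Section~V concludes.

\textit{Notation.}
$\mathcal{K}_\infty$ is the class of continuous, strictly increasing, unbounded functions $\xi\colon\R_{\geq0}\to\R_{\geq0}$ with $\xi(0)=0$.
An empty sum equals $0$, and a minimum over the empty set equals $+\infty$.

\section{Problem definition}

\subsection{Setup}

We work in the setting of~\cite{perez2026}. The system is
\begin{equation}\label{eq:sys}
x(k+1)=f(x(k),u(k)),\qquad x(0)=x,
\end{equation}
with a closed state constraint set $\X\subseteq\R^n$ and a compact input constraint set $\U\subseteq\R^m$.
Both contain the origin, and $f(0,0)=0$.
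The stage cost $\ell\colon\X\times\U\to\R_{\geq0}$ has $\ell(0,0)=0$.

For $x\in\X$ and $p\geq0$, let $\U_p(x)$ be the set of \emph{admissible} sequences of length $p$, i.e., those $\bu\in\U^p$ whose trajectory $x(0),\dots,x(p)$ under~\eqref{eq:sys} stays in $\X$.
Thus $\U_0(x)$ consists of the empty sequence.
We write $\X_N(\mathbb{S})$ for the set of states that some admissible sequence of length $N$ steers into $\mathbb{S}$.

\begin{assumption}\label{ass:stage}
There is $\xi\in\mathcal{K}_\infty$ such that $\ell(x,u)\geq\xi(\|x\|)$ for all $x\in\X$ and $u\in\U_1(x)$.
\end{assumption}

This is the lower bound in~\cite[Assumption~1]{perez2026}; the upper bound assumed there is not needed.
As in~\cite{perez2026}, the optimal control problems below are understood to attain their minima when feasible.
This is so, for instance, if $f$ and $\ell$ are continuous.

\subsection{The local stabilizing condition}

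Fix a tail length $M\geq1$ and let
\[
V_M(x)\coloneqq\min_{\bu\in\U_M(x)}\sum_{k=0}^{M-1}\ell(x(k),u(k)).
\]
Clearly $V_M(0)=0$.
Where $V_M(x)$ is finite, $\mu_M(x)\in\U_1(x)$ denotes the first entry of a minimizer.

\begin{assumption}\label{ass:tail}
$V_M$ is continuous at the origin, and there are $\alpha\in(0,1]$ and $\beta>0$ such that
\begin{equation}\label{eq:rdp}
\alpha\,\ell(x,\mu_M(x))+V_M(f(x,\mu_M(x)))\leq V_M(x)
\end{equation}
on $\Omega\coloneqq\{x\in\X\colon V_M(x)\leq\beta\}$.
\end{assumption}

In~\cite[Assumption~2]{perez2026} this is required of every $M$ from some $N_1$ on, and one such $M$ is selected.
We use it only for the selected $M$.

Throughout, $d>0$ is any constant such that
\begin{equation}\label{eq:d}
\ell(x,u)\geq d\quad\text{for all }x\in\X\setminus\Omega,\ u\in\U_1(x).
\end{equation}
One exists under the two assumptions: for some $r>0$, $\Omega$ contains every $x\in\X$ with $\|x\|<r$, and $d=\xi(r)$ will do.

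\subsection{MPC formulation}

Given a horizon $N\geq1$ and a weight $\lambda\geq1$, problem $P_{N,M}(x;\lambda)$ is to minimize
\[
\sum_{k=0}^{N-1}\ell(x(k),u(k))+\lambda\sum_{k=N}^{N+M-1}\ell(x(k),u(k))
\]
over $\U_{N+M}(x)$.
Its value is $V_{N,M}(x;\lambda)$, written $V(x)$ when the parameters are fixed.
The feedback $\muNM(x)$ is the first entry of any minimizer.

For $\bu\in\U_p(x)$, put
\[
J_p(x,\bu)\coloneqq\sum_{k=0}^{p-1}\ell(x(k),u(k))+\lambda V_M(x(p)).
\]
As in~\cite{perez2026}, we minimize over the last $M$ inputs first.
Then $V(x)=\min_{\bu\in\U_N(x)}J_N(x,\bu)$, and the first $N$ entries of any solution of $P_{N,M}(x;\lambda)$ attain this minimum.

The weight makes the tail cost a CLF on $\Omega$, as observed in~\cite[Property~4]{perez2026}.

\begin{property}\label{prop:clf}
Let Assumption~\ref{ass:tail} hold and $\lambda\geq1/\alpha$.
For every $x\in\Omega$, we have $f(x,\mu_M(x))\in\Omega$ and
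\begin{equation}\label{eq:clf}
\ell(x,\mu_M(x))+\lambda V_M(f(x,\mu_M(x)))\leq\lambda V_M(x).
\end{equation}
\end{property}

\begin{proof}
By~\eqref{eq:rdp}, $V_M(f(x,\mu_M(x)))\leq\beta$.
For~\eqref{eq:clf}, multiply~\eqref{eq:rdp} by $\lambda$ and use $\lambda\alpha\geq1$.
\end{proof}

\section{Theoretical analysis}

\subsection{Certified stability regions}

We start with the construction. The sequence $\bu$ in it need not be optimal, and need not end in $\Omega$.

\begin{lemma}\label{lem:cut}
Let Assumption~\ref{ass:tail} and~\eqref{eq:d} hold, and let $\lambda\geq1/\alpha$ and $0\leq p\leq N$.
Suppose that $x\in\X$ and $\bu\in\U_p(x)$ satisfy $J_p(x,\bu)\leq pd+\lambda\beta$.
Then some $\bv\in\U_N(x)$ steers $x$ into $\Omega$ and satisfies
\[
V(x)\leq J_N(x,\bv)\leq J_p(x,\bu).
\]
\end{lemma}

\begin{proof}
Along the trajectory of $\bu$, choose $j\in\{0,\dots,p\}$ to minimize $V_M(x(j))$.
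Then $x(j)\in\Omega$.
Otherwise all of $x(0),\dots,x(p)$ would lie outside $\Omega$, and~\eqref{eq:d} would give $J_p(x,\bu)>pd+\lambda\beta$.

Let $\bv$ follow $\bu$ for $j$ steps and $\mu_M$ for the remaining $N-j$ steps.
By Property~\ref{prop:clf}, $\bv$ is admissible and its trajectory ends in $\Omega$.
Summing~\eqref{eq:clf} over those $N-j$ steps gives
\begin{equation}\label{eq:cut}
\begin{split}
J_N(x,\bv)&\leq\sum_{k=0}^{j-1}\ell(x(k),u(k))+\lambda V_M(x(j))\\
&\leq J_p(x,\bu),
\end{split}
\end{equation}
where the second line uses $\ell\geq0$ and $V_M(x(j))\leq V_M(x(p))$.
\end{proof}

The main theorem follows by taking $p=0$ and $p=N-1$.

\begin{thm}[{\cite[Theorem~7]{perez2026}}]\label{thm:main}
Let Assumptions~\ref{ass:stage} and~\ref{ass:tail} hold, let $N\geq1$ and $\lambda\geq1/\alpha$, and let $d>0$ satisfy~\eqref{eq:d}.
Under the feedback $\muNM$, the set
\[
\Gt(\lambda)\coloneqq\{x\in\X_N(\X)\colon V_{N,M}(x;\lambda)\leq Nd+\lambda\beta\}
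\]
is positively invariant, $P_{N,M}(\cdot\,;\lambda)$ is recursively feasible on it, and the origin is asymptotically stable and attracts all of it.
\end{thm}

\begin{proof}
i) \emph{Upper bound.} Lemma~\ref{lem:cut} with $p=0$ gives
\begin{equation}\label{eq:upper}
V(x)\leq\lambda V_M(x)\leq\lambda\beta\quad\text{for all }x\in\Omega.
\end{equation}

ii) \emph{Decrease.} Let $x\in\Gt(\lambda)$, let $\bu^*$ be any minimizer of $J_N(x,\cdot)$, and let $x^+=f(x,u^*(0))$.
Deleting the first entry of $\bu^*$ leaves $\bu'\in\U_{N-1}(x^+)$, with
\begin{align*}
J_{N-1}(x^+,\bu')&=V(x)-\ell(x,u^*(0))\\
&\leq(N-1)d+\lambda\beta.
\end{align*}
The inequality holds by~\eqref{eq:d} if $x\notin\Omega$, and by~\eqref{eq:upper} if $x\in\Omega$.
Lemma~\ref{lem:cut} with $p=N-1$ now gives
\begin{equation}\label{eq:decrease}
V(x^+)\leq V(x)-\ell(x,u^*(0)).
\end{equation}
Hence the problem is feasible at $x^+$, and $x^+\in\Gt(\lambda)$.

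iii) \emph{Stability.} By ii), the closed-loop trajectory $\phi(t)$ from $x\in\Gt(\lambda)$ exists and satisfies the constraints for all $t\geq0$.
Assumption~\ref{ass:stage} and the sum of~\eqref{eq:decrease} along it give
\begin{equation}\label{eq:sum}
\sum_{t=0}^\infty\xi(\|\phi(t)\|)\leq\sum_{t=0}^\infty\ell\big(\phi(t),\muNM(\phi(t))\big)\leq V(x),
\end{equation}
so $\phi(t)\to0$.
Given $\varepsilon>0$, continuity of $V_M$ at the origin provides $\delta>0$ such that $V_M(x)<\min\{\beta,\xi(\varepsilon)/\lambda\}$ for all $x\in\X$ with $\|x\|<\delta$.
By~\eqref{eq:upper}, such an $x$ lies in $\Gt(\lambda)$ and has $V(x)<\xi(\varepsilon)$.
By~\eqref{eq:sum}, $\|\phi(t)\|<\varepsilon$ for all $t$.
\end{proof}

\begin{remark}
Two further facts follow under the same hypotheses.
First, convergence is uniform on $\Gt(\lambda)$.
With $\varepsilon$ and $\delta$ as above,~\eqref{eq:sum} forces $\|\phi(t)\|<\delta$ for some $t\leq(Nd+\lambda\beta)/\xi(\delta)$, and from then on $\|\phi(t)\|<\varepsilon$.
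Second, every optimal trajectory from $\Gt(\lambda)$ does end in $\Omega$, although we never used this.
If it did not, then for $p=N$ and $\bu=\bu^*$ the second inequality in~\eqref{eq:cut} would be strict, contradicting optimality.
\end{remark}

The case $p=N$ of the lemma also describes how the regions depend on the weight.
Let $\tilde\Omega\coloneqq\{x\in\X\colon V_M(x)<\beta\}$.
The next statement is~\cite[Lemma~8 and Theorem~9]{perez2026}, which adapt~\cite[Theorems~2 and~3]{limon2006}.

\begin{thm}\label{thm:nested}
Let Assumption~\ref{ass:tail} and~\eqref{eq:d} hold, and let $N\geq1$.
Then $\Gt(\lambda_1)\subseteq\Gt(\lambda_2)$ whenever $1/\alpha\leq\lambda_1\leq\lambda_2$, and
\[
\X_N(\tilde\Omega)\subseteq\bigcup_{\lambda\geq1/\alpha}\Gt(\lambda)\subseteq\X_N(\Omega).
\]
\end{thm}

\begin{proof}
Let $\lambda\geq1/\alpha$.
By Lemma~\ref{lem:cut} with $p=N$, a state $x$ lies in $\Gt(\lambda)$ if and only if the trajectory of some $\bv\in\U_N(x)$ satisfies $x(N)\in\Omega$ and
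\[
\sum_{k=0}^{N-1}\ell(x(k),v(k))-Nd\leq\lambda\big(\beta-V_M(x(N))\big).
\]
In particular, $\Gt(\lambda)\subseteq\X_N(\Omega)$.
For a fixed $\bv$, the left side does not depend on $\lambda$.
The right side is nondecreasing in $\lambda$ if $x(N)\in\Omega$, and tends to $+\infty$ if $x(N)\in\tilde\Omega$.
This proves the other two inclusions.
\end{proof}

\subsection{Suboptimality bounds}

The closed-loop cost $J^{cl}_\infty(x)$ is the middle term of~\eqref{eq:sum}.
Let $V_K$ be defined like $V_M$, with horizon $K$.
It is nondecreasing in $K$ because $\ell\geq0$, and we write $V_\infty$ for its limit.

\begin{proposition}[{\cite[Proposition~10]{perez2026}}]
Under the hypotheses of Theorem~\ref{thm:main}, every $x\in\Gt(\lambda)$ satisfies
\begin{align*}
V_\infty(x)\leq J^{cl}_\infty(x)&\leq V_{N,M}(x;\lambda)\\
&\leq\lambda V_{N,M}(x;1)\leq\lambda V_\infty(x).
\end{align*}
\end{proposition}

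\begin{proof}
The first $K$ closed-loop inputs are admissible, so $V_K(x)\leq J^{cl}_\infty(x)$ for every $K$.
The second inequality is~\eqref{eq:sum}.
The third holds for the cost of each admissible sequence, since $\lambda\geq1$.
The last holds because $V_{N,M}(x;1)=V_{N+M}(x)$.
\end{proof}

\section{Numerical example}

The following example, which can be checked by hand, separates Lemma~\ref{lem:cut} from the usual shifted candidate.
Take $f(x,u)=2x+u$, $\X=\R$, $\U=[-2,2]$, $\ell(x,u)=2|x|+|u|$ and $M=2$.
Then
\[
V_2(x)=\max\{4|x|,\,6|x|-2\},
\]
and $\mu_2(x)=-2x$ for $|x|\leq1$.
The assumptions hold with $\alpha=1$, $\beta=4$, $\Omega=[-1,1]$ and $d=2$.
For $N=8$ and $\lambda=1$, the certified level is $Nd+\lambda\beta=20$.

From $x=5/4$, the suboptimal sequence $(-2,-1,0,0,0,0,0,2)$ produces the states $5/4,\,1/2,\,0,\dots,0,\,2$.
Its cost is $18.5$, below the certified level, and yet it enters $\Omega$ and ends outside it.
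Optimality therefore cannot be dropped from~\cite[Lemma~6]{perez2026}.

Deleting the first input leaves a sequence of length $7$ from $x^+=1/2$, with cost $14$.
Appending any input $w\in\U$ raises this cost to $30+|w|+6w\geq20$, so no shifted candidate improves on $18.5$.
Lemma~\ref{lem:cut} still applies, since $14\leq7d+\lambda\beta=18$.
It cuts the trajectory at the origin and returns $(-1,0,\dots,0)$, with cost $2$.

\section{Conclusions}

Under the assumptions of~\cite{perez2026}, recursive feasibility and asymptotic stability on the certified region follow from one construction: cut the prediction where the tail cost is smallest, and continue with the local feedback.
Applied to sequences of lengths $0$, $N-1$ and $N$, it gives the upper bound on the value function, its decrease, and the growth of the regions with the weight.
That the optimal terminal state lies in $\Omega$, the key step of the earlier proof, becomes a by-product.

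\end{document}
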